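\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Spurious minima and the threshold of simulated annealing for Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

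\begin{abstract}
We study randomly initialized local algorithms for a Gaussian $k$-tensor with a planted spike in $\{\pm1\}^N$. For signal-to-noise ratios up to $N^{k/2-O(\sqrt k)}$, we prove that steepest descent and zero-temperature Glauber dynamics end in a local minimum that is uncorrelated with the spike. Up to the same order, simulated annealing fails for a stretched exponential time, whatever its cooling schedule. Spectral methods succeed from $N^{(k-2)/4}$ on, and for large $k$ the Gibbs sampler of the posterior fails for an exponential time between these two thresholds. This establishes, to leading order in $k$, the exponent conjectured for local algorithms. At low temperature the failure is caused by the roughness of the landscape: when the noise is removed, the same dynamics recover the spike in logarithmic time. The proof shows that the tensor powers of all the points visited by a cold trajectory span a space of dimension only $N^{O(\sqrt k)}$, on which the spike cannot be detected.
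\end{abstract}

\maketitle

\section{Introduction}

When local search fails on a non-convex likelihood, the usual explanation is that it gets stuck in a bad local minimum. For random problems with a planted signal, this explanation is hard to prove. One can count the bad minima, but a count does not say where a trajectory from a random start will end. Here we prove that it ends in one of them, for \emph{tensor principal component analysis} (PCA) \cite{MR14} of large order, at signal strengths where other efficient algorithms succeed.

Let $\Sigma_N=\{\pm1\}^N$, and write $\hat x=x/\sqrt N$. We observe
\[
Y=\sqrt N\lambda\,\hat v^{\otimes k}+W\,,
\]
where the spike $v$ is uniform on $\Sigma_N$, the $k$-tensor $W$ is independent of $v$ with i.i.d.\ $\cN(0,1)$ entries, and $\lambda\ge0$ is the signal-to-noise ratio. For a $k$-tensor $T$, set $H_T(x)=-\sqrt N\,(T,\hat x^{\otimes k})$. The maximum likelihood estimator is the minimizer over $\Sigma_N$ of
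\begin{equation}\label{eq:H}
H(x):=H_Y(x)=H_0(x)-N\lambda\, m(x)^k\,,\qquad H_0:=H_W\,,\qquad m(x):=(\hat x,\hat v)\,.
\end{equation}
The posterior law of $v$ is the Gibbs measure proportional to $e^{-\beta H}$ with $\beta=\lambda$.

Recovery is statistically possible once $\lambda$ is a large constant. It can be done in polynomial time once $\lambda$ exceeds $N^{(k-2)/4}$, up to logarithms \cite{MR14,HSS15}, and there is good evidence that this exponent is optimal \cite{KWB22}. Local algorithms appear to need the square of this signal. For the spherical version of the model, Ben Arous, Gheissari and Jagannath \cite{BGJ20} proved that Langevin dynamics and gradient descent succeed from a uniform start when $\lambda=N^\alpha$ with $\alpha>(k-2)/2$, and they conjectured that this threshold is sharp. Below it they proved failure at constant temperature, from an initialization drawn from the Gibbs measure of the noise. Bandeira, Maillard, Nickl and Wang \cite{BMNW23} raised the same question for local Markov chains.

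Most of the lower bounds in the literature are of two kinds. Free energy barriers give long escape times from specially chosen initial laws \cite{BGJ20,BMNW23,BWZ23,CSZ24}. Gaussian conditioning handles a random start, but only for a limited polynomial number of iterations or queries \cite{WZ24,Obs27}. The difficulty of having both a natural start and a long time horizon is familiar from the planted clique problem \cite{Jer92,CMZ23}. In the other direction, averaging can bring local methods down to $N^{(k-2)/4}$ \cite{BCR20}. Das and Schramm \cite{DS26a,DS26b} proved this for a procedure that averages a high-temperature trajectory and then restarts from the average at a lower temperature.

The mechanism proposed in \cite{BGJ20} is entropic: near the equator $\{m=0\}$, the signal is too weak to overcome the entropy of the prior. This barrier is present only when $\beta\lambda\ll N^{(k-2)/2}$. For the posterior, where $\beta=\lambda$, it disappears at $\lambda=N^{(k-2)/4}$, and at zero temperature it is never present. So if posterior sampling and greedy descent fail above the spectral threshold, the reason must lie in the noise. The landscape computations of \cite{BMMN19,RBBC19} suggest that spurious local minima are responsible, and the heuristic in \cite{BMMN19} again leads to the exponent $(k-2)/2$.

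We confirm this picture to leading order in $k$. Our first result, Theorem~\ref{thm:cold}, concerns steepest descent and Glauber or Metropolis dynamics at zero or very low temperature. For $\alpha<k/2-\lceil\sqrt k\,\rceil-3$, the whole trajectory has asymptotically the law it would have with no spike at all. At zero temperature this holds for all time. Our second result, Theorem~\ref{thm:anneal}, extends the failure of recovery to simulated annealing \cite{KGV83} with an arbitrary cooling schedule, and so to every temperature, with a larger constant in front of $\sqrt k$.

These results fall short of the conjecture of \cite{BGJ20} in two ways. The exponent is obtained only up to $O(\sqrt k)$, so it exceeds $(k-2)/4$ only for large $k$, and we prove nothing about $k=3$. Also, we work on the hypercube, and the proof uses its arithmetic in an essential way. We do not settle the case of gradient flow on the sphere.

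\section{Statements of main results}\label{sec:results}

For $x\in\Sigma_N$, let $x^i$ be $x$ with its $i$-th coordinate flipped. A \emph{schedule} is a deterministic non-decreasing function $\beta:[0,\infty)\to[0,\infty]$, which may depend on $N$ and $\lambda$. Let $t_1<t_2<\cdots$ be the rings of a Poisson clock of rate $N$, let $i_n$ be i.i.d.\ uniform on $\{1,\dots,N\}$, and let $\xi_n$ be i.i.d.\ real random variables. We write $\omega$ for all of this randomness, which is independent of $(v,W)$. \emph{Simulated annealing} is the process $X_t$ which, at time $t_n$, moves from its current state $x$ to the proposal $x^{i_n}$ if and only if
\begin{equation}\label{eq:rule}
H(x^{i_n})-H(x)<\xi_n/\beta(t_n)\,.
\end{equation}
Here $\xi/\infty=0$ and $\xi/0=\pm\infty$. We allow two laws for $\xi_n$. The logistic law, $\prob(\xi_n>s)=(1+e^s)^{-1}$, gives \emph{Glauber dynamics}, and the standard exponential law gives \emph{Metropolis dynamics}.

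\emph{Steepest descent} is the discrete analogue of gradient descent. At each integer time it moves to the neighbor of lowest energy, with ties broken by index, provided that this lowers the energy.

Steepest descent and the dynamics at $\beta=\infty$ make fewer than $2^N$ moves, and the mean waiting time for each is at most $1$. Hence, from any start and for any $H$,
\begin{equation}\label{eq:absorb}
\text{they stop in a local minimum within time $e^N/2$, with probability at least $1-2(2/e)^N$.}
\end{equation}

Unless stated otherwise, $X_0$ is uniform on $\Sigma_N$ and independent of everything else. We fix $k\ge8$ and set
\begin{equation}\label{eq:params}
r=\lceil\sqrt k\,\rceil\,,\qquad B=N^{r+5}\,,\qquad \alpha_1=\frac k2-r-3\,,\qquad \alpha_2=\frac k2-3r-16\,.
\end{equation}
Note that $k\ge 2r+2$. Limits are taken as $N\to\infty$, and constants $c,C>0$ depend only on $k$.

\subsection{Trapping at low temperature}
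By a \emph{cold algorithm} we mean steepest descent, or simulated annealing with $\beta(t)\ge B$ for all $t>0$. We write $X^0_t$ for the same algorithm run on the noise $H_0$ alone. This process is independent of $v$.

\begin{theorem}\label{thm:cold}
Let $\lambda\le N^\alpha$ with $\alpha<\alpha_1$. For every cold algorithm, the following hold.
\begin{enumerate}
\item The total variation distance between the laws of $(v,(X_t)_{t\le e^N})$ and $(v,(X^0_t)_{t\le e^N})$ tends to zero.
\item With probability tending to one,
\[
\sup_{t\le e^N}|m(X_t)|\le N^{-\frac12+\frac{r+3}{k}}\,.
\]
\end{enumerate}
For steepest descent and for $\beta\equiv\infty$, both statements hold on the whole time axis. In these cases the algorithm ends in a local minimum $X_\infty$ of $H$, and $\sqrt N\,m(X_\infty)$ converges in law to $\cN(0,1)$.
\end{theorem}

One has $\alpha_1>(k-2)/4$ for every $k\ge39$. For such $k$, greedy descent ends at a point that is no better correlated with the spike than a random guess, in a range of $\lambda$ where spectral methods recover it.

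\subsection{Refutation for every schedule}
One might hope to avoid these minima by cooling slowly. To leading order in $k$, this gains nothing.

\begin{theorem}\label{thm:anneal}
Let $\lambda\le N^\alpha$ with $0\le\alpha<\alpha_2$. Put $a=(\alpha+2r+13)/k$, which is less than $1/2$. Fix $0<\gamma<1-2a$ and let $T=\exp(N^\gamma)$. For every sequence of schedules,
\[
\lim_{N\to\infty}\prob\Big(\sup_{t\le T}|m(X_t)|\le N^{-a}\Big)=1\,.
\]
If $\beta(T)\ge B$, the supremum may be taken over $t\le e^N$. If $\beta(T)=\infty$, it may be taken over all $t\ge0$.
\end{theorem}

One has $\alpha_2>(k-2)/4$ for every $k\ge267$; we have not optimized the constants. For such $k$, annealing without the averaging step of \cite{DS26a} cannot reach the spectral threshold.

\subsection{The role of the noise}
The following elementary recovery statements show what these lower bounds should be compared with.

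\begin{proposition}\label{prop:recovery}
Conditionally on $m(X_0)>0$, simulated annealing satisfies $X_{2\log N}=v$ with probability tending to one in each of the following cases:
\begin{enumerate}
\item $\lambda\ge N^{k/2+1}$ and $\beta(0)\ge1$;
\item $H_0$ is replaced by $0$, and $\beta(0)\lambda\ge N^{k/2}$. This includes $\beta\equiv\infty$ with any $\lambda>0$.
\end{enumerate}
\end{proposition}

By the first case and Theorem~\ref{thm:anneal}, the threshold exponent for polynomial-time simulated annealing, optimized over schedules, is $k/2+O(\sqrt k)$. The second case and Theorem~\ref{thm:cold} show that at zero temperature the failure is due entirely to the noise. They give the same conclusion for posterior sampling.

\begin{corollary}\label{cor:posterior}
Let $\lambda=N^\alpha$ with $\max\{k/4,r+5\}\le\alpha<\alpha_1$, a non-empty range for $k\ge45$. Run Glauber dynamics at $\beta\equiv\lambda$ from a uniform point of $\{m>0\}$. With probability tending to one, $m(X_t)=o(1)$ uniformly in $t\le e^N$. With the noise removed, the same dynamics reaches $v$ by time $2\log N$ with probability tending to one.
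\end{corollary}

\subsection{Ideas of proofs}

\subsubsection{Ideas of the proof of Theorem~\ref{thm:cold}}
An algorithm that evaluates $H$ on a set $F$ sees only the projection of $Y$ onto the span of $\{x^{\otimes k}:x\in F\}$. If this span has small dimension, the projection of the spike is too small to notice. We do not bound the number of moves of the algorithm. We bound this dimension, for the process run on pure noise.

The energy has range $O(N)$, and a cold trajectory essentially never climbs. So the trajectory splits into $O(N/\delta)$ stretches, on each of which the energy is constant up to $\delta=N^{-r-3}$. The difficulty is that one such plateau could be enormous. A union bound over paths is of no use, since a path can be exponentially long.

Instead we let the algorithm explore the plateau, and we look at the moments when it finds a point $y$ for which $y^{\otimes r}$ is far from the span of the corresponding powers of the earlier plateau points. At such a moment there is a polynomial of degree $k$ and moderate norm that lowers the energy of $y$, vanishes on the earlier plateau points, and does not lower the energy of any point rejected so far. Adding it to $H_0$ leaves the past of the algorithm unchanged and turns $y$ into a steep way down. It is therefore much more likely that $y$ is a way down than that it lies on the plateau. An integrality argument shows that a fixed fraction of the increases in dimension are of this kind. The outcome is that the $r$-th powers of the plateau points span fewer than $N$ dimensions, so their $k$-th powers span fewer than $N^{\lceil k/r\rceil}$. Balancing this against the number of plateaus leads to $r\approx\sqrt k$.

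The principle that a sequence of moves of large rank must change the energy comes from the smoothed analysis of local search for quadratic energies \cite{ER17,ABPW17}, where it is combined with a union bound over sequences. Comparing a near-tie with its translates is also the idea behind isolation lemmas \cite{MVV87,BV06}. What we add is a perturbation that preserves the history of the algorithm, which removes the union bound over paths.

\subsubsection{Ideas of the proof of Theorem~\ref{thm:anneal}}
A hot trajectory does reveal the spike, as \cite{DS26a} shows, so we must forget it and keep only its endpoint. While $\beta\le B$, the law of the endpoint is Lipschitz in the Hamiltonian, with a constant that is polynomial in $N$ and independent of the elapsed time. The hot phase therefore notices neither the spike, which is tiny near the equator, nor a small independent part of the noise. That part of the noise is then used to hide the spike in the cold phase.

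\section{Preliminaries: ranks of subsets of the hypercube}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. Each $H_0(x)$ is a centered Gaussian of variance $N$, so a union bound gives
\begin{equation}\label{eq:max}
\prob\Big(\max_{x\in\Sigma_N}|H_0(x)|>2N\Big)\le 2^{N+1}e^{-2N}\,.
\end{equation}
For $F\subset\Sigma_N$ and $j\ge1$, define
\[
V_j(F)=\spn\{x^{\otimes j}:x\in F\}\,,\qquad \rk_j(F)=\dim V_j(F)\,.
\]
Let $\bar F$ consist of the points of $F$ and their neighbors.

\begin{lemma}\label{lem:rank}
Let $F\subset\Sigma_N$.
\begin{enumerate}
\item The rank $\rk_j(F)$ is non-decreasing in $j$, and $\rk_k(\bar F)\le(N+1)\rk_r(F)^r$.
\item If $F$ is connected, any two of its points are at Hamming distance at most $\rk_1(F)$.
\item Let $y_1,\dots,y_R\in\Sigma_N$ have linearly independent $r$-th tensor powers, and let $d_j$ be the distance from $y_j^{\otimes r}$ to $V_r(\{y_1,\dots,y_{j-1}\})$. Then $d_j\ge N^{-1/4}$ for at least $R/(2r+1)$ indices $j$.
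\end{enumerate}
\end{lemma}

\begin{proof}
(1) Contracting one factor with the first coordinate vector maps $x^{\otimes(j+1)}$ to $\pm x^{\otimes j}$, which gives monotonicity. Since $k\le r^2$ and $V_{r^2}(F)\subset V_r(F)^{\otimes r}$, we get $\rk_k(F)\le\rk_r(F)^r$. The set $\bar F$ is the union of $F$ and its images under the $N$ invertible linear maps $x\mapsto x^i$, and these maps preserve ranks.

(2) If two points of $F$ differ in coordinate $i$, a path joining them in $F$ has an edge in direction $i$. Hence $V_1(F)$ contains the $i$-th coordinate vector.

(3) The product $\prod_j d_j^2$ is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Also $d_j\le N^{r/2}$. If exactly $g$ of the distances are at least $N^{-1/4}$, then $1\le N^{gr/2-(R-g)/4}$, that is, $g(2r+1)\ge R$.
\end{proof}

Next we show that a random spike is nearly orthogonal to $V_k(F)$. The estimate would be false for a general subspace of the same dimension, because the second moment of $\hat v^{\otimes k}$ has large eigenvalues coming from partial traces.

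\begin{lemma}\label{lem:proj}
Let $F\subset\Sigma_N$ be deterministic, and let $P$ be the orthogonal projection onto $V_k(F)$. Then
\[
\E\,|P\hat v^{\otimes k}|^2\le CN^{-k}\rk_k(F)\,.
\]
\end{lemma}

\begin{proof}
Choose $x_1,\dots,x_D\in F$ whose $k$-th powers form a basis of $V_k(F)$. For $j\ge0$, let $G_j$ be the $D\times D$ matrix with entries $(\hat x_p,\hat x_q)^j$. It is positive semidefinite with unit diagonal, and $G_k$ is invertible. With $b_p=(\hat x_p,\hat v)^k$, we have
\[
\E\,|P\hat v^{\otimes k}|^2=\tr\big(G_k^{-1}\,\E[bb^{\mathsf T}]\big)\,.
\]

Write $x_S=\prod_{i\in S}x_i$. Then $(\hat x,\hat y)^j=\sum_S w_j(|S|)\,x_Sy_S$, where $w_j(s)$ is the probability that, among $j$ independent uniform indices, those occurring an odd number of times form a given set of size $s$. The weight $w_k(s)$ vanishes unless $k-s$ is even and non-negative. In that case $w_k(s)\le k!\,N^{-(k+s)/2}$. Since $w_s(s)\ge N^{-s}$, we get $w_k(s)^2\le (k!)^2N^{-k}w_s(s)$. The $(p,q)$ entry of $\E[bb^{\mathsf T}]$ is $\sum_S w_k(|S|)^2(x_p)_S(x_q)_S$, and all the weights are non-negative. Hence
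\[
\E[bb^{\mathsf T}]\preceq (k!)^2N^{-k}\sum_{0\le j\le k/2}G_{k-2j}\,.
\]

It remains to show that $\tr(G_{k-2j}G_k^{-1})\le D$. Let $\Psi(A)$ be the entrywise product of $A$ with $G_j$. This map fixes the identity, preserves positive definiteness, and is self-adjoint for the trace inner product. It satisfies Choi's inequality \cite{Cho74}:
\[
\Psi(A)^{-1}\preceq\Psi(A^{-1})\qquad\text{for }A\succ0\,.
\]
To see this, multiply the positive semidefinite matrices $\left(\begin{smallmatrix}A&I\\ I&A^{-1}\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}G_j&G_j\\ G_j&G_j\end{smallmatrix}\right)$ entrywise and take a Schur complement. Now let $A=G_{k-2j}+\eps I$, so that $\Psi(\Psi(A))=G_k+\eps I$. Applying Choi's inequality to $\Psi(A)$ gives
\[
\tr\big(A\,(G_k+\eps I)^{-1}\big)\le\tr\big(A\,\Psi(\Psi(A)^{-1})\big)=\tr\big(\Psi(A)\Psi(A)^{-1}\big)=D\,.
\]
Letting $\eps\to0$ finishes the proof.
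\end{proof}

\section{Plateaus of the noise landscape}\label{sec:plateau}

There is no spike in this section. Our aim is the following estimate, which is the main step of the paper.

\begin{proposition}\label{prop:confine}
Fix a cold algorithm. With probability $1-o(1)$ over $(W,\omega)$, the following holds simultaneously for all initial points: the set $F=\{X^0_t:t\le e^N\}$ satisfies $\rk_k(\bar F)\le N^{2r+5}$.
\end{proposition}

Throughout the section, $\delta=N^{-r-3}$ and $R=\lfloor N/8\rfloor$.

\subsection{Searching a plateau}
Fix $x\in\Sigma_N$. We label a point $y$ as \emph{high} if $H_0(y)>H_0(x)+\delta$, as \emph{low} if $H_0(y)<H_0(x)-\delta$, and as \emph{level} otherwise.

\begin{definition}\label{def:search}
A \emph{search} from $x$ is a deterministic Borel rule that examines distinct points $y_0=x,y_1,y_2,\dots$ as follows. Let $F_n$ be the set of level points among $y_0,\dots,y_n$. Given $y_0,\dots,y_{n-1}$, their labels, and the values of $H_0$ on $F_{n-1}$, the rule either halts or chooses a new point $y_n$ adjacent to $F_{n-1}$. It must halt once it has examined a low point.
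\end{definition}

Thus a search may use the exact energies of level points. Of a high point, it knows only that it is high.

\begin{lemma}\label{lem:search}
For large $N$ and every search, the final set $F$ of level points satisfies
\[
\prob\big(\rk_r(F)\ge R\big)\le e^{-cN\log N}\,.
\]
\end{lemma}

\begin{proof}
We may halt the search as soon as $\rk_r(F_n)=R$. Each $F_n$ is connected, so by Lemma~\ref{lem:rank}(1)--(2) every examined point is within distance $R$ of $x$. Any two examined points $y,z$ therefore satisfy
\begin{equation}\label{eq:positive}
(y,z)\ge N-4R\ge N/2\,.
\end{equation}
Call $y_n$, for $n\ge1$, \emph{novel} if the distance from $y_n^{\otimes r}$ to $V_r(F_{n-1})$ is at least $N^{-1/4}$. Let $A_j$ be the event that the search finds at least $j$ points that are both novel and level. By Lemma~\ref{lem:rank}(3), the event $\rk_r(F)=R$ implies $A_J$, where $J=\lceil R/(2r+1)\rceil-1$. We will compare $A_j$ with $A_{j-1}$.

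\smallskip\noindent\emph{Step 1: the perturbation.}
Consider $F'\subset\Sigma_N$ with $1\le\rk_r(F')<R$, and a point $y$ such that $y^{\otimes r}$ is at distance at least $N^{-1/4}$ from $V_r(F')$. Let $h$ be the component of $y^{\otimes r}$ orthogonal to $V_r(F')$, and set
\[
b=\frac{h}{|h|^2}\,,\qquad Q=\frac{y\otimes y-(N-2)I}{2N}\,,\qquad
U=N^{\frac{k-1}2}\;b\otimes b\otimes Q\otimes\Big(\frac yN\Big)^{\otimes(k-2r-2)}\,.
\]
The polynomial $p(z)=(b,z^{\otimes r})$ vanishes on $F'$, and $p(y)=1$. On $\Sigma_N$, the polynomial
\[
q(z)=(Q,z^{\otimes2})=\frac{(y,z)^2-N(N-2)}{2N}
\]
satisfies $q(y)=1$, and $q(z)\le0$ for $z\ne\pm y$. Since
\[
H_U(z)=-p(z)^2\,q(z)\,\big((y,z)/N\big)^{k-2r-2}\,,
\]
we obtain
\begin{equation}\label{eq:U}
H_U(y)=-1\,,\qquad H_U=0\ \text{ on }F'\,,\qquad H_U(z)\ge0\ \text{ if $z\neq y$ and $(y,z)>0$}\,.
\end{equation}
Moreover $|b|\le N^{1/4}$, $|Q|\le\sqrt N$ and $|y/N|=N^{-1/2}$, so
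\begin{equation}\label{eq:Unorm}
|U|\le N^{r+3/2}\,.
\end{equation}

Let $\cU$ be the set of all unit tensors $U/|U|$ obtained in this way. Each is determined by $y$ and a list of $R$ points whose powers span $V_r(F')$, so $\cU$ has at most $2^{N^2}$ elements. Let $\cG_L$ be the event that $|(W,u)|\le L$ for all $u\in\cU$. A union bound gives $\prob(\cG_{2N}^c)\le e^{-N^2}$.

\smallskip\noindent\emph{Step 2: histories.}
Fix $j\ge1$. A \emph{history} $\eta$ consists of a sequence $y_0,\dots,y_n$ and labels for $y_0,\dots,y_{n-1}$, such that $y_n$ is novel and exactly $j-1$ of the earlier points are both novel and level. Let $K_\eta$ be the set of tensors $W$ for which the search begins in this way; we keep only those $\eta$ for which $K_\eta$ is non-empty. Define
\[
B_\eta=\{W\in K_\eta: y_n\text{ is level}\}\,,\qquad C_\eta=\{W\in K_\eta: y_n\text{ is not high}\}\,.
\]
The sets $B_\eta$ partition $A_j$. The sets $C_\eta$ are contained in $A_{j-1}$. They are also pairwise disjoint: since the search halts at a low point, on $C_\eta$ the point $y_n$ is the $j$-th novel point that is not high, so $W$ determines $\eta$.

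Let $U$ be the tensor of Step 1 for $F'=F_{n-1}$ and $y=y_n$. Take $W\in B_\eta$ and $s\ge0$, and replace $W$ by $W+sU$. By \eqref{eq:positive} and \eqref{eq:U}, the energies on $F_{n-1}$ do not change, including that of $x$, and the high points among $y_0,\dots,y_{n-1}$ remain high. The search therefore makes the same choices up to and including $y_n$. The energy of $y_n$ decreases by $s$. Hence
\begin{equation}\label{eq:shift}
B_\eta+sU\subset C_\eta\qquad\text{for all }s\ge0\,.
\end{equation}

\smallskip\noindent\emph{Step 3: comparison.}
Let $M=\lfloor\sqrt N/9\rfloor$ and $s_\ell=3\delta\ell$ for $0\le\ell<M$. On $B_\eta+s_\ell U$, the difference $H_0(y_n)-H_0(x)$ lies within $\delta$ of $-s_\ell$. These $M$ translates are therefore disjoint. By \eqref{eq:Unorm}, $|s_\ell U|\le1/(3N)$. So if $W\in\cG_L$ with $L\le3N$, then $W+s_\ell U\in\cG_{L+1}$, and the ratio of the Gaussian densities at $W+s_\ell U$ and at $W$ is
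\[
\exp\big(-(W,s_\ell U)-\tfrac12|s_\ell U|^2\big)\ge e^{-2}\,.
\]
Together with \eqref{eq:shift}, this gives $\prob(C_\eta\cap\cG_{L+1})\ge e^{-2}M\,\prob(B_\eta\cap\cG_L)$. Summing over $\eta$,
\[
\prob(A_j\cap\cG_L)\le\frac{e^2}{M}\,\prob(A_{j-1}\cap\cG_{L+1})\qquad\text{for }L\le3N\,.
\]
We iterate this $J\le N$ times, starting from $L=2N$. The result is $\prob(A_J)\le(e^2/M)^J+e^{-N^2}$, which proves the lemma since $J\ge cN$.
\end{proof}

\subsection{Cold dynamics do not climb}
At a constant temperature the next bound is immediate from reversibility. It also holds under cooling.

\begin{lemma}\label{lem:climb}
Let $G:\Sigma_N\to\R$ and $B\le\beta_1\le\dots\le\beta_n\le\infty$. Consider a Markov chain started at $x$ whose $j$-th step preserves the measure $e^{-\beta_jG}$ if $\beta_j<\infty$, and does not increase $G$ if $\beta_j=\infty$. The probability that it enters $\{G>G(x)+\delta\}$ within $n$ steps is at most $n2^Ne^{-B\delta}$.
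\end{lemma}

\begin{proof}
The steps with $\beta_j=\infty$ come last and cannot cause a first entry, so we may discard them. Let $E=G(x)+\delta$ and $\beta_0=B$. Let $\mu_j$ be the law after $j$ steps of the chain killed on entering $\{G>E\}$. We claim that
\[
\mu_j(z)\le\nu_j(z):=e^{-B\delta}e^{\beta_j(E-G(z))}\,.
\]
This holds for $j=0$. If it holds for $j-1$, then $\mu_{j-1}\le\nu_j$, because $\mu_{j-1}$ is supported on $\{G\le E\}$. The $j$-th step preserves $\nu_j$, so after this step, and before killing, the mass at every point $z$ is at most $\nu_j(z)$. This proves the claim. It also shows that the mass killed at step $j$ is at most $2^Ne^{-B\delta}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:confine}}
We begin with simulated annealing. With probability $1-o(1)$, the clock rings at most $n_*=\lceil e^{2N}\rceil$ times by time $e^N$. We index the process by the rings and stop it at ring $n_*$.

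For $x\in\Sigma_N$ and $0\le n_0\le n_*$, define a search $S(x,n_0)$ as follows. Start at $x$ and run through the rings $n_0+1,\dots,n_*$. At each ring, examine the proposal unless it has been examined already. Reject it if it is high, halt if it is low, and apply the rule \eqref{eq:rule} with $H_0$ if it is level. Given $\omega$, this is a search in the sense of Definition~\ref{def:search}.

The following all hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] For every $x$ and $n_0$, the set of level points found by $S(x,n_0)$ has $\rk_r<R$.
\item[(ii)] For every $x$ and $n_0$, the dynamics started at $x$ after ring $n_0$ stays in $\{H_0\le H_0(x)+\delta\}$ up to ring $n_*$.
\item[(iii)] $|\xi_n|/B\le\delta/2$ for every $n\le n_*$.
\item[(iv)] $\max|H_0|\le2N$.
\end{enumerate}
Indeed, there are at most $e^{3N}$ pairs $(x,n_0)$, and $B\delta=N^2$. So (i) follows from Lemma~\ref{lem:search}, applied conditionally on $\omega$, and (ii) follows from Lemma~\ref{lem:climb}, applied conditionally on $W$ and the ring times. Item (iii) follows from $\prob(|\xi_n|>s)\le2e^{-s}$, and (iv) is \eqref{eq:max}.

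Assume (i)--(iv), and take any initial point. Cut the trajectory into epochs. If an epoch begins at ring $n_0$ in state $x$, the next one begins at the first ring $n_1$ after which the energy is below $H_0(x)-\delta/2$. By (iv), there are at most $1+8N/\delta\le9N^{r+4}$ epochs.

At the rings $n_0<n<n_1$, the dynamics makes the same moves as $S(x,n_0)$. To see this, argue by induction on $n$. A high proposal is rejected by (ii), and a level proposal is treated in the same way by both. A low proposal would decrease the energy by more than $\delta/2$. By (iii) it would be accepted and would start a new epoch, so it cannot occur.

All the states of an epoch are therefore level points found by $S(x,n_0)$. By (i) and Lemma~\ref{lem:rank}(1),
\[
\rk_k(\bar F)\le9N^{r+4}\,(N+1)\,(N/8)^r\le N^{2r+5}\,.
\]

For steepest descent, let $S(x)$ be the following search. Examine the neighbors of the current point that have not been examined, and halt if one is low. Otherwise move to the best level neighbor if it lowers the energy, and halt if there is no such neighbor. Item (i) holds for these searches as before. Steepest descent never moves to a high point, and when it has a low neighbor it moves to a low point, which starts a new epoch. So it agrees with $S(x)$ during an epoch that begins at $x$, and the same bound follows. \qed

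\section{Trapping at low temperature}\label{sec:cold}

We prove a more general form of Theorem~\ref{thm:cold}, in which the initial point may depend on most of the noise. For $\tau\in(0,1]$, write
\begin{equation}\label{eq:split}
W=W'+\tau W''\,,
\end{equation}
where $W'$ and $W''$ are independent, with i.i.d.\ centered Gaussian entries of variances $1-\tau^2$ and $1$. The conditioning argument below is standard in lower bounds for adaptive queries; see, e.g., \cite{SER18}.

\begin{proposition}\label{prop:hide}
Let $Z$ be a random point of $\Sigma_N$ such that $(W',Z)$, $W''$, $v$ and $\omega$ are independent. If $\lambda/\tau=o(N^{\alpha_1})$, then conclusions (1) and (2) of Theorem~\ref{thm:cold} hold for every cold algorithm started at $Z$.
\end{proposition}

\begin{proof}
Let $D=N^{2r+5}$ and $u=\tau^{-1}\sqrt N\lambda\,\hat v^{\otimes k}$. Condition on $(W',Z,v,\omega)$. The algorithm is then a deterministic procedure run on the tensor $W'+\tau\Gamma$, where $\Gamma\sim\cN(0,I)$ for $X^0$ and $\Gamma\sim\cN(u,I)$ for $X$. It uses $\Gamma$ only by evaluating the energy at visited points and their neighbors, and it makes no other use of $v$. Stop it at time $e^N$, or just before the set $F$ of evaluated points would have $\rk_k(F)>D$. In the second case we say that it \emph{overflows}.

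Apply the Gram--Schmidt procedure to the $k$-th powers of the evaluated points, in order. This gives orthonormal tensors $e_1,\dots,e_\nu$ with $\nu\le D$. Set $e_j=0$ for $\nu<j\le D$, and let $g_j=(\Gamma,e_j)$. Each $e_j$ is a function of $g_1,\dots,g_{j-1}$. The stopped trajectory and the overflow event are functions of $g=(g_1,\dots,g_D)$, and these functions are the same for $X$ and $X^0$.

Given $g_1,\dots,g_{j-1}$, and when $e_j\ne0$, the variable $g_j$ has law $\cN(0,1)$ for $X^0$ and $\cN((u,e_j),1)$ for $X$. Let $P$ be the projection onto $V_k(F)$, and let $\E_0$ denote expectation for the run on pure noise. We apply the chain rule and then average over the conditioning. The relative entropy of the law of $(W',Z,v,\omega,g)$ for $X^0$, with respect to its law for $X$, equals
\[
\frac12\,\E_0\sum_{j\le D}(u,e_j)^2=\frac{N\lambda^2}{2\tau^2}\,\E_0|P\hat v^{\otimes k}|^2\,.
\]
Under $\E_0$, the set $F$ is independent of $v$. So Lemma~\ref{lem:proj} gives
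\begin{equation}\label{eq:Pv}
\E_0|P\hat v^{\otimes k}|^2\le CN^{2r+5-k}\,,
\end{equation}
and the relative entropy is at most $C(\lambda/\tau)^2N^{-2\alpha_1}=o(1)$. By Pinsker's inequality, the total variation distance between the two laws tends to zero. Proposition~\ref{prop:confine} holds for all initial points simultaneously, so the run on pure noise overflows with probability $o(1)$. This proves conclusion (1).

If there is no overflow, every visited point $x$ has $\hat x^{\otimes k}\in V_k(F)$, and so
\[
|m(x)|^k=|(\hat x^{\otimes k},P\hat v^{\otimes k})|\le|P\hat v^{\otimes k}|\,.
\]
By \eqref{eq:Pv} and Markov's inequality, for $X^0$ the right-hand side is at most $N^{r+3-k/2}$ with probability $1-O(1/N)$. This is conclusion (2) for $X^0$, and conclusion (1) transfers it to $X$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:cold}}}]
Apply Proposition~\ref{prop:hide} with $\tau=1$ and $Z=X_0$. For steepest descent and for $\beta\equiv\infty$, both $X$ and $X^0$ have stopped by time $e^N$ with probability $1-o(1)$, by \eqref{eq:absorb}. So the conclusions extend to all times. Finally, $X^0_\infty$ is independent of $v$, so $\sqrt N\,m(X^0_\infty)$ is a normalized sum of $N$ independent signs. The central limit theorem and conclusion (1) give the limit law.
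\end{proof}

\section{Refutation for simulated annealing}\label{sec:anneal}

\subsection{Stability of the hot phase}
The next lemma compares two Hamiltonians at an arbitrarily late time. It is in the spirit of the bounds on response in terms of dissipation from stochastic thermodynamics \cite{DS20}, and its proof uses the analytic dependence of dissipative evolutions on their coefficients \cite{Kat66}. It loses a power of the inverse temperature, and it says nothing at $\beta=\infty$.

\begin{lemma}\label{lem:stable}
Let $G,G':\Sigma_N\to[-3N,3N]$ satisfy $\max|G-G'|\le\eps$, and let $\Omega$ be a proper subset of $\Sigma_N$. Take a schedule with $\beta\le B$ on $[0,t)$. Let $p_t$ and $p'_t$ be the laws at time $t$ of simulated annealing for $G$ and $G'$, started from the same law and killed on leaving $\Omega$. Then
\[
\|p_t-p'_t\|_1\le CNB^2\eps\,.
\]
\end{lemma}

\begin{proof}
We may assume that $0<B\eps\le1/16$. By uniform approximation on $[0,t)$, we may also assume that $\beta$ is a non-decreasing step function.

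The jump rate from $x$ to a neighbor $y$ is $e^{\beta G(x)}c(x,y)$, where
\[
c(x,y)=\big(e^{\beta G(x)}+e^{\beta G(y)}\big)^{-1}\qquad\text{or}\qquad c(x,y)=\min\big\{e^{-\beta G(x)},e^{-\beta G(y)}\big\}
\]
for Glauber or Metropolis dynamics, respectively. The forward equation is thus $\dot p=-ADp$. Here $D$ is diagonal with entries $e^{\beta G(x)}$, and $A$ is the symmetric matrix on $\R^\Omega$ defined by
\[
(f,Af)=\sum_{\text{edges }\{x,y\}}c(x,y)\big(f(x)-f(y)\big)^2\,,\qquad f=0\text{ outside }\Omega\,.
\]
Every point is within distance $N$ of $\Omega^c$, so $|f|^2\le N2^N\sum_{\{x,y\}}(f(x)-f(y))^2$. The eigenvalues of $A$ and $D$ therefore lie in $[e^{-CNB},e^{CNB}]$. When $\beta$ jumps by $\Delta$, the quadratic forms of $D$, $A$ and $A^{-1}$ increase by a factor of at most $e^{3N\Delta}$. The same facts hold for the matrices $A'$ and $D'$ associated with $G'$.

Let $\varrho=1/(4B\eps)\ge4$. For $z\in\mathbb C$, put $A(z)=A+z(A'-A)$ and $D(z)=D+z(D'-D)$. If $|z|\le\varrho$, each conductance of $A(z)$ and each diagonal entry of $D(z)$ differs from its value at $z=0$ by at most half of that value. In particular, it has positive real part. Consider the two equations
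\[
\text{(a)}\quad\dot p=-A(z)Dp\,,\qquad\qquad\text{(b)}\quad\dot p=-A'D(z)p\,,
\]
with the given initial condition. On intervals where $\beta$ is constant, using the Hermitian inner product, we have respectively
\[
\frac{d}{ds}(p,Dp)=-2\Re\big(Dp,A(z)Dp\big)\le0\,,\qquad
\frac{d}{ds}\big(p,(A')^{-1}p\big)=-2\Re\big(p,D(z)p\big)\le0\,.
\]
The jumps of $\beta$ add up to at most $B$. So in both cases the solution at time $t$ has $\ell^1$ norm at most $e^K$ for $|z|\le\varrho$, where $K=CNB$. For real $z\in[-\varrho,\varrho]$, both are forward equations of killed Markov chains, and this norm is at most $1$.

Fix signs $\sigma\in\{\pm1\}^\Omega$. For either equation, let $\Phi(z)$ be the pairing of $\sigma$ with the solution at time $t$. This is an entire function, bounded by $e^K$ on the disc $|z|\le\varrho$ and by $1$ on $[-\varrho,\varrho]$. Let $\Phi_n$ be its Taylor polynomial at $0$ of degree $n=\lceil K/\log2\rceil$. By Cauchy's estimates, $|\Phi-\Phi_n|\le1$ on the disc $|z|\le\varrho/2$, and hence $|\Phi'-\Phi_n'|\le4/\varrho$ on $[0,1]$. Also $|\Phi_n|\le2$ on $[-\varrho/2,\varrho/2]$, so Bernstein's inequality for polynomials gives
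\[
|\Phi_n'(z)|\le\frac{2n}{\sqrt{\varrho^2/4-z^2}}\le\frac{Cn}{\varrho}\qquad\text{for }z\in[0,1]\,.
\]
Therefore $|\Phi(1)-\Phi(0)|\le CK/\varrho\le CNB^2\eps$. Equation (a) at $z=0$ gives $p_t$, equation (a) at $z=1$ is equation (b) at $z=0$, and equation (b) at $z=1$ gives $p'_t$. Maximizing over $\sigma$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anneal}}
Use the decomposition \eqref{eq:split} with $\tau=N^{-2r-13}$. Set
\[
\rho=\tfrac12N^{-a}\,,\qquad\Omega=\{x:|m(x)|\le\rho\}\,,\qquad t_0=T\wedge\inf\{t:\beta(t)\ge B\}\,.
\]
Since $\alpha_2=\alpha_1-2r-13$, we have
\begin{equation}\label{eq:choices}
\lambda(2\rho)^k\le\tau\,,\qquad \lambda/\tau=o(N^{\alpha_1})\,,\qquad N^{-\frac12+\frac{r+3}k}\le N^{-a}\,.
\end{equation}

We first treat the interval $[0,t_0]$. Let $X'$ be simulated annealing for $G'=H_{W'}$, started from a uniform point and driven by an independent copy of $\omega$. Let $Z=X'_{t_0}$. The process $X'$ is independent of $v$, and in expectation it visits at most $1+NT$ points by time $t_0$. By Hoeffding's inequality,
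\begin{equation}\label{eq:exit}
\prob\big(X'_t\notin\Omega\text{ for some }t\le t_0\big)\le2(1+NT)\exp\big(-N^{1-2a}/8\big)=o(1)\,.
\end{equation}

Now put $G=H_0-N\lambda\, m^k\,\mathbf 1\{|m|\le2\rho\}$. For large $N$, this agrees with $H$ on $\Omega$ and its neighbors, so the chains for $G$ and $H$ killed on leaving $\Omega$ are the same. As in \eqref{eq:max}, with probability $1-o(1)$ both $|H_{W'}|$ and $|H_{W''}|$ are bounded by $2N$. On this event, $\max|G-G'|\le3N\tau$ by \eqref{eq:choices}, and $|G|\le3N$. Since $v\notin\Omega$, Lemma~\ref{lem:stable} applies conditionally on $(v,W',W'')$. The killed laws of $X$ and $X'$ thus satisfy
\begin{equation}\label{eq:close}
\|p_{t_0}-p'_{t_0}\|_1\le CN^2B^2\tau=C/N\,.
\end{equation}
By \eqref{eq:exit} and \eqref{eq:close}, $X$ stays in $\Omega$ up to time $t_0$ with probability $1-o(1)$. If $\beta(T)<B$, then $t_0=T$ and we are done.

Suppose that $\beta(T)\ge B$. After time $t_0$ the dynamics is a cold algorithm. Let $g(x)$ be the conditional probability, given $(v,W)$, that this algorithm, run on $H$ from $x$, keeps $|m|\le N^{-a}$ for a further time $e^N$. By the Markov property, \eqref{eq:exit} and \eqref{eq:close},
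\[
\prob\Big(\sup_{t\le t_0+e^N}|m(X_t)|\le N^{-a}\Big)\ge\E\sum_{x\in\Omega}p_{t_0}(x)g(x)\ge\E\,g(Z)-o(1)\,.
\]
The pair $(W',Z)$ is independent of $(W'',v,\omega)$. So Proposition~\ref{prop:hide} and \eqref{eq:choices} give $\E\,g(Z)\to1$. If $\beta(T)=\infty$, then by \eqref{eq:absorb} the process has stopped by time $T+e^N/2\le e^N$ with probability $1-o(1)$, and the bound holds for all time. \qed

\subsection{Proofs of Proposition~\ref{prop:recovery} and Corollary~\ref{cor:posterior}}
Let $m_0=N^{-1/2}/\log N$. Conditionally on $m(X_0)>0$, the following hold with probability $1-o(1)$: we have $m(X_0)\ge m_0$, every coordinate is proposed by time $2\log N$, and $|\xi_n|\le N^{1/4}$ for all rings up to that time.

At a point with $m\ge m_0$, any flip changes $N\lambda m^k$ by at least $\lambda(m_0/2)^{k-1}$ in absolute value. In case (1) this exceeds $N^{4/3}$, while the change in $H_0$ is at most $4N$ with probability $1-o(1)$, by \eqref{eq:max}. In case (2) there is no noise, and $\beta\lambda(m_0/2)^{k-1}\ge N^{1/3}$. In both cases, every proposed flip toward $v$ is accepted and every proposed flip away from $v$ is rejected. So $X_{2\log N}=v$.

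In the corollary we have $\beta=\lambda\ge B$ and $\beta\lambda\ge N^{k/2}$. The event $m(X_0)>0$ has probability $1/2-o(1)$, so conclusion (2) of Theorem~\ref{thm:cold} survives conditioning on it. This gives the first claim. The second is case (2) of the proposition. \qed

\end{document}
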